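\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{array}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for Single-Timescale Hybrid Temporal-Difference Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Single-timescale hybrid temporal-difference learning (STHTD) is an off-policy prediction method with linear function approximation. Chen et al.\ proved that it converges almost surely to the projected Bellman fixed point. Their proof locates the complex eigenvalues of the joint mean matrix, invokes solvability of the Lyapunov equation, establishes boundedness, and applies the ODE method. This paper proves the same theorem in about a page. Progress is measured by the squared error plus the squared mean update. The drift of this quantity is exactly minus a sum of two squares, as follows from applying a one-line identity twice, and a single nonnegative supermartingale then gives convergence. The potential is known from continuous-time stability theory. Used directly on the stochastic recursion, it removes the need for a spectral argument, a converse Lyapunov theorem, a tuned cross term, or a limiting ODE. Hurwitz stability follows as a corollary, and so does almost-sure convergence of the Mirror-Prox variant under i.i.d.\ sampling.
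\end{abstract}

\end{frontmatter}

\section{Introduction}

Temporal-difference (TD) learning with linear features can diverge when the data come from a policy other than the one being evaluated \cite{baird1995,tsitsiklis1997}. Gradient-TD methods avoid this failure by coupling the value parameter to an auxiliary variable \cite{sutton2009}. Chen et al.~\cite{chen2026} recently introduced such a method, STHTD, whose auxiliary metric is built from behavior-policy transitions. Their main convergence result \cite[Theorem~2]{chen2026} states that its iterates tend almost surely to the projected Bellman fixed point.

The difficulty is that only the auxiliary variable is damped. When this variable is zero, the squared Euclidean error has zero drift, however wrong the value parameter is. Existing TD analyses handle this in two ways. The first shows that the mean matrix is Hurwitz and passes from its spectrum to the iterates through a converse Lyapunov theorem or the ODE method \cite{sutton2009,chen2026}. The second adds a primal-dual cross term to the squared error and tunes its weight until a matrix inequality holds \cite{qu2019,lee2021,lim2023}.

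We show that both can be avoided. For a linear system, the mean update obeys the same dynamics as the error, so its auxiliary block is damped too. When the auxiliary variable is zero, that block is the residual of the projected Bellman equation. The sum of the two squared norms therefore has strictly negative drift away from the solution.

The contributions are as follows.

\begin{itemize}
  \item We give a complete proof of \cite[Theorem~2]{chen2026} with no added hypothesis. The only theorem quoted is that a nonnegative supermartingale converges.
  \item We recover the Hurwitz property \cite[Theorem~1]{chen2026} as a by-product.
  \item We show that the same proof covers the unprojected Mirror-Prox variant STHTD-MP under i.i.d.\ sampling.
\end{itemize}

The ingredients have precedents. The potential appears in work on deterministic flows \cite{cherukuri2018,achleitner2025}, and the supermartingale technique goes back to \cite{gladyshev1965,robbins1971}. What we add is the observation that together they reduce the TD theorem to a short direct calculation.

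\section{Background}

\subsection{Notation}

We follow the notation of \cite{chen2026}. A finite Markov decision process has state space $\mathcal{S}$ and discount factor $\gamma$. The target policy $\pi$ and the behavior policy $\mu$ induce transition matrices $P_\pi$ and $P_\mu$, and $r_\pi$ is the vector of expected one-step rewards under $\pi$. We write $d_\mu$ for the behavior state distribution and set $D_\mu=\operatorname{diag}(d_\mu)$. The rows of $\Phi\in\R^{|\mathcal{S}|\times d}$ are the feature vectors $\phi(s)^\top$. The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm, and $\|x\|_M^2=x^\top Mx$.

\subsection{Off-policy TD and the behavior-induced metric}

The matrices and the vector that define the problem are
\begin{equation}
\begin{aligned}
A_\pi&=\Phi^\top D_\mu(I-\gamma P_\pi)\Phi, &\qquad b&=\Phi^\top D_\mu r_\pi,\\
A_\mu&=\Phi^\top D_\mu(I-\gamma P_\mu)\Phi, &\qquad H&=\tfrac12(A_\mu+A_\mu^\top).
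\end{aligned}
\end{equation}
Off-policy prediction seeks the value estimate $\Phi\theta$ that solves the projected Bellman equation $A_\pi\theta=b$. STHTD does so by gradient descent in $\theta$ and ascent in an auxiliary variable $y\in\R^d$ on the objective $y^\top(b-A_\pi\theta)-\frac12\|y\|_H^2$.

\section{Single-Timescale Hybrid TD}\label{sec:algorithm}

In the joint variable $z=(\theta,y)$, the mean update direction is $\G z+h$, where
\begin{equation}
\G=\begin{pmatrix}0&A_\pi^\top\\-A_\pi&-H\end{pmatrix},
\qquad
h=\begin{pmatrix}0\\b\end{pmatrix}.
\label{eq:G}
\end{equation}
Consider an observed transition $(s_t,a_t,s_t')$ with reward $r_t=r(s_t,a_t,s_t')$, features $\phi_t=\phi(s_t)$ and $\phi_t'=\phi(s_t')$, and importance ratio $\rho_t=\pi(a_t|s_t)/\mu(a_t|s_t)$. Form $\G_t$ and $h_t$ by replacing $A_\pi$, $A_\mu$, and $b$ with
\[
\rho_t\phi_t(\phi_t-\gamma\phi_t')^\top,\qquad
\phi_t(\phi_t-\gamma\phi_t')^\top,\qquad
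\rho_tr_t\phi_t,
\]
respectively. The STHTD update is
\begin{equation}
z_{t+1}=z_t+\alpha_t(\G_tz_t+h_t).
\end{equation}
Its Mirror-Prox variant, STHTD-MP, uses each sample twice:
\begin{equation}
z_t^m=z_t+\alpha_t(\G_tz_t+h_t),
\qquad
z_{t+1}=z_t+\alpha_t(\G_tz_t^m+h_t).
\label{eq:mp}
\end{equation}

\section{Theoretical Analysis}

Sections~\ref{sec:mean} and~\ref{sec:convergence} contain the whole proof of the main theorem. We use one standard result: \emph{a nonnegative supermartingale converges almost surely to a finite limit} \cite[Section~4.2]{durrett2019}.

\subsection{Assumptions and mean dynamics}\label{sec:mean}

\begin{assumption}\label{ass:basic}
We have $0<\gamma<1$; the distribution $d_\mu$ is stationary for $P_\mu$ and has positive entries; the columns of $\Phi$ are linearly independent; and $A_\pi$ is invertible.
\end{assumption}

This is Assumption~1 of \cite{chen2026} without its irreducibility and boundedness clauses, which we do not need. The first lemma is classical \cite{tsitsiklis1997}.

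\begin{lemma}[Positivity of the metric]\label{lem:H}
Under Assumption~\ref{ass:basic}, $x^\top Hx>0$ for every $x\neq0$.
\end{lemma}

\begin{proof}
Put $v=\Phi x\neq0$, and draw $s\sim d_\mu$ and $s'\sim P_\mu(s,\cdot)$. Both states have law $d_\mu$, and $2v(s)v(s')\leq v(s)^2+v(s')^2$. Hence
\[
x^\top Hx=\E\big[v(s)^2-\gamma v(s)v(s')\big]\geq(1-\gamma)\,\E\big[v(s)^2\big]>0.\qedhere
\]
\end{proof}

Define an inner product on $\R^{2d}$ and its squared norm by
\begin{equation}
\langle u,w\rangle_\G=u^\top w+(\G u)^\top(\G w),
\qquad
V(e)=\|e\|^2+\|\G e\|^2.
\label{eq:V}
\end{equation}
The point $z^*=(A_\pi^{-1}b,0)$ satisfies $\G z^*+h=0$. Thus $V(z-z^*)$ is the squared error plus the squared mean update at $z$.

\begin{lemma}[Strictly negative drift]\label{lem:drift}
Under Assumption~\ref{ass:basic}, there is $c>0$ such that $2\langle e,\G e\rangle_\G\leq-cV(e)$ for all $e\in\R^{2d}$.
\end{lemma}

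\begin{proof}
For any $e=(x,y)$, the off-diagonal blocks in Eq.~\eqref{eq:G} cancel:
\begin{equation}
e^\top\G e=-\|y\|_H^2.
\label{eq:one_square}
\end{equation}
Apply this identity also to the vector $\G e$, whose second block is $-(A_\pi x+Hy)$, and add:
\begin{equation}
\langle e,\G e\rangle_\G=-\|y\|_H^2-\|A_\pi x+Hy\|_H^2.
\label{eq:two_squares}
\end{equation}
By Lemma~\ref{lem:H}, this is negative unless $y=0$ and $A_\pi x=0$, that is, unless $e=0$. By homogeneity, we may take for $c$ the minimum of $-2\langle e,\G e\rangle_\G$ on the compact set $\{V=1\}$.
\end{proof}

\subsection{Almost-sure convergence}\label{sec:convergence}

The noise model is that of \cite[Assumption~2]{chen2026}.

\begin{assumption}\label{ass:sa}
The iterates are adapted to a filtration $\{\F_t\}$ and obey $z_{t+1}=z_t+\alpha_t(\G z_t+h+\xi_{t+1})$, where, for some constant $c_\xi$,
\[
\E[\xi_{t+1}\mid\F_t]=0,
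\qquad
\E[\|\xi_{t+1}\|^2\mid\F_t]\leq c_\xi(1+\|z_t\|^2),
\]
and where $\alpha_t\geq0$, $\sum_t\alpha_t=\infty$, and $\sum_t\alpha_t^2<\infty$.
\end{assumption}

\begin{theorem}[Convergence of STHTD]\label{thm:main}
If Assumptions~\ref{ass:basic} and~\ref{ass:sa} hold, then $\theta_t\to A_\pi^{-1}b$ and $y_t\to0$ almost surely.
\end{theorem}

\begin{proof}
Let $e_t=z_t-z^*$ and $V_t=V(e_t)$. Then $e_{t+1}=e_t+\alpha_tg_t$ with $g_t=\G e_t+\xi_{t+1}$. Since $\|e_t\|^2$ and $\|\G e_t\|^2$ are at most $V_t$, there is a constant $K$ with
\[
\E[V(g_t)\mid\F_t]
\leq(1+\|\G\|^2)\big(\|\G e_t\|^2+c_\xi(1+\|z^*+e_t\|^2)\big)
\leq K(1+V_t).
\]
Expanding the square and using Lemma~\ref{lem:drift},
\begin{equation}
\begin{aligned}
\E[V_{t+1}\mid\F_t]
&=V_t+2\alpha_t\langle e_t,\G e_t\rangle_\G+\alpha_t^2\,\E[V(g_t)\mid\F_t]\\
&\leq V_t-c\alpha_tV_t+K\alpha_t^2(1+V_t).
\end{aligned}
\label{eq:step}
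\end{equation}
Set
\[
N_t=1+V_t+c\sum_{k<t}\alpha_kV_k,
\qquad
p_t=N_0\prod_{k<t}(1+K\alpha_k^2).
\]
As $1+V_t\leq N_t$, Eq.~\eqref{eq:step} gives $\E[N_{t+1}\mid\F_t]\leq(1+K\alpha_t^2)N_t$. So $N_t/p_t$ is a nonnegative supermartingale starting at $1$. Moreover, $p_t$ has a finite limit because $\sum_t\alpha_t^2<\infty$. Hence $N_t$ almost surely has a finite limit.

On that event, the nonnegative series $\sum_k\alpha_kV_k$ has bounded partial sums and converges. By subtraction, $V_t$ converges as well. Its limit is zero, since otherwise $\sum_k\alpha_k=\infty$ would make the series diverge. Therefore $\|z_t-z^*\|^2\leq V_t\to0$.
\end{proof}

\subsection{Hurwitz stability and the Mirror-Prox variant}

The first consequence is \cite[Theorem~1]{chen2026}.

\begin{corollary}[Stability of the mean system]\label{cor:hurwitz}
Under Assumption~\ref{ass:basic}, $z^*$ is the unique equilibrium of $\dot z=\G z+h$, it is globally exponentially stable, and $\G$ is Hurwitz.
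\end{corollary}

\begin{proof}
The error $e=z-z^*$ solves $\dot e=\G e$, so Lemma~\ref{lem:drift} gives $\frac{d}{dt}V(e)\leq-cV(e)$. Hence $\|e(t)\|^2\leq(1+\|\G\|^2)\exp(-ct)\|e(0)\|^2$. This decay excludes a second equilibrium and any eigenvalue with nonnegative real part.
\end{proof}

The almost-sure theorem of \cite{chen2026} concerns the single-step update. The Mirror-Prox correction changes that update only at order $\alpha_t^2$, which Eq.~\eqref{eq:step} can absorb.

\begin{corollary}[Convergence of STHTD-MP]\label{cor:mp}
Let Assumption~\ref{ass:basic} hold, and suppose that $\mu(a|s)>0$ whenever $\pi(a|s)>0$. Let the transitions be i.i.d.\ and independent of $z_0$, with $s_t\sim d_\mu$, $a_t\sim\mu(\cdot|s_t)$, and $s_t'$ drawn from the transition kernel. For deterministic step sizes as in Assumption~\ref{ass:sa}, the iterates of Eq.~\eqref{eq:mp} converge almost surely to $z^*$.
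\end{corollary}

\begin{proof}
Let $\F_t$ be generated by $z_0$ and the transitions before time $t$. The pair $(\G_t,h_t)$ ranges over a fixed finite set and has conditional mean $(\G,h)$. Now $e_{t+1}=e_t+\alpha_tg_t$ with $g_t=(I+\alpha_t\G_t)(\G_tz_t+h_t)$, so
\[
\E[g_t\mid\F_t]=\G e_t+\alpha_tw_t,
\qquad
w_t=\E[\G_t(\G_tz_t+h_t)\mid\F_t].
\]
The step sizes are bounded, so $V(g_t)$ and $V(w_t)$ are at most a constant times $1+V_t$. The expansion in Eq.~\eqref{eq:step} gains the single term
\[
2\alpha_t^2\langle e_t,w_t\rangle_\G\leq\alpha_t^2\big(V_t+V(w_t)\big).
\]
The inequality in Eq.~\eqref{eq:step} therefore holds with a larger $K$, and the rest of the proof of Theorem~\ref{thm:main} applies unchanged.
\end{proof}

\section{Related Work}

The usual convergence proof for gradient TD is the one given for GTD2 by Sutton et al.~\cite{sutton2009}. An eigenvector calculation shows that the mean matrix is Hurwitz, and the Borkar--Meyn theorem \cite{borkar2000} supplies boundedness and convergence. Chen et al.~\cite{chen2026} follow this plan for the metric $H$ and prove boundedness separately through the Lyapunov equation. Lee et al.~\cite{lee2021} replace the eigenvector calculation with the primal-dual stability theorem of Qu and Li \cite{qu2019}, which rests on a weighted cross term and a Schur-complement estimate. Lim and Lee \cite{lim2023} use a potential of that type for finite-time bounds in distributed TD learning.

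Martingale proofs of stochastic approximation predate the ODE method. Turning a drift inequality into a supermartingale, as we do after Eq.~\eqref{eq:step}, is the technique of Gladyshev \cite{gladyshev1965} and of Robbins and Siegmund \cite{robbins1971}. Vidyasagar \cite{vidyasagar2022} combines it with a converse Lyapunov theorem to treat exponentially stable mean dynamics without the ODE method.

The squared norm of the vector field is Krasovskii's Lyapunov function, which Feijer and Paganini \cite{feijer2010} applied to primal-dual dynamics. The closest precedents for Lemma~\ref{lem:drift} are two later works. Cherukuri et al.~\cite{cherukuri2018} add this function to the squared distance from the saddle set in their study of saddle-point flows. Achleitner et al.~\cite[Eqs.~(6)--(8)]{achleitner2025} observe that $\sum_{j=0}^m\|\G^je\|^2$ is a strict Lyapunov function for a semi-dissipative linear system of hypocoercivity index $m$. Our $V$ is the case $m=1$, and Eq.~\eqref{eq:two_squares} verifies their index condition for the TD matrix. Both works concern continuous-time dynamics. We know of no earlier use of this potential to prove almost-sure convergence of a gradient-TD method.

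\section{Discussion}

Table~\ref{tab:compare} lists what each route to Theorem~\ref{thm:main} requires beyond positivity of $H$, which all of them use. The arguments of \cite{sutton2009,lee2021} were written for GTD2 but carry over to the metric $H$. They are brief on the page because the stochastic analysis takes place inside the Borkar--Meyn theorem.

\begin{table}[!ht]
\centering
\small
\caption{Ingredients of the available routes to Theorem~\ref{thm:main}.}
\label{tab:compare}
\begin{tabular}{L{0.21\textwidth}L{0.35\textwidth}L{0.33\textwidth}}
\toprule
Route & Mean dynamics & Stochastic recursion\\
\midrule
Chen et al.~\cite{chen2026} & Complex eigenvalues, then solvability of the Lyapunov equation & Drift bound, Robbins--Siegmund, ODE method\\
\addlinespace
Sutton et al.~\cite{sutton2009} & Complex eigenvalues, then linear stability theory & Borkar--Meyn theorem\\
\addlinespace
Lee et al.~\cite{lee2021} & Tuned cross term and Schur complement \cite{qu2019} & Borkar--Meyn theorem\\
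\addlinespace
\cite{chen2026} shortened as in \cite{vidyasagar2022} & Complex eigenvalues, then a converse Lyapunov theorem & Drift bound, Robbins--Siegmund\\
\addlinespace
This paper & Eq.~\eqref{eq:one_square}, applied twice & Drift bound, supermartingale convergence\\
\bottomrule
\end{tabular}
\end{table}

The fourth row is the most economical alternative we know. The drift bound that \cite{chen2026} uses for boundedness already implies convergence, so its ODE step can be deleted. That route must still exclude eigenvalues on the imaginary axis, deduce decay of $\exp(t\G)$ from the spectrum, and construct a potential such as $\int_0^\infty\|\exp(t\G)e\|^2\,dt$. Lemma~\ref{lem:drift} replaces all three steps, and its only computation, Eq.~\eqref{eq:one_square}, is the opening line of the eigenvalue argument. Compared with the cross-term route, there is no weight to choose and no mixed term to dominate, because $V$ and its negative drift are both sums of squares.

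Theorem~\ref{thm:main} has the same scope as the original. The noise is a martingale difference, which in general excludes sampling along a single Markovian trajectory. The rank conditions exclude Baird's counterexample. The constant $c$ need not be sharp, so the speed comparisons of \cite{chen2026} remain a separate matter.

\section{Conclusion}

We proved almost-sure convergence of STHTD from one algebraic identity and one supermartingale, by adding the squared mean update to the squared error. The metric enters only through its positive definiteness. The proof therefore applies to any positive definite auxiliary metric, including the feature covariance used by single-timescale GTD2.

\end{document}
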